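# A SHORT PROOF OF THE GALERKIN POD ERROR ESTIMATES FOR PARAMETER DEPENDENT ELLIPTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kahlbacher and Volkwein estimated the error of Galerkin proper orthogonal decomposition (POD) for a coercive elliptic problem with one scalar parameter, where snapshots and errors are taken on two different grids with trapezoidal weights. We derive their estimates from one elementary inequality for the distance of the solution to a subspace. No spectral perturbation theory is needed. The bound in terms of the snapshot eigenvalues holds for arbitrary grids. The bound in terms of the continuous eigenvalues requires a bounded ratio of mesh sizes, but neither a spectral gap nor a fine snapshot grid. The argument extends to monotone, locally Lipschitz nonlinearities.

**Keywords:** proper orthogonal decomposition, elliptic equations, a priori estimates, trapezoidal rule.

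**Mathematics Subject Classification:** 65N15, 65N30, 35J25.

## 1. Introduction

Proper orthogonal decomposition selects the subspace of a given dimension that best fits a family of solutions in the mean square sense. The error of this fit is a sum of neglected eigenvalues. An error analysis has to transfer this information to the Galerkin solution, and to parameter values at which no snapshot was taken.

Kahlbacher and Volkwein [7] did so for a coercive elliptic problem with one scalar parameter. Their main result involves a snapshot grid, with largest step $\Delta\mu$ and smallest step $\delta\mu$, and an evaluation grid with largest step $\Delta\bar\mu$. Let $E$ be the trapezoidal sum, over the evaluation grid, of the squared errors of the POD Galerkin scheme of rank $\ell$. Theorem 4.4 of [7] states that

$$E\le C\Big(\frac{\sigma_m\Delta\bar\mu}{\delta\mu}\sum_{i>\ell}\lambda_i^n+\Delta\mu^2\Big).\tag{1}$$

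Here the $\lambda_i^n$ are the snapshot eigenvalues and $\sigma_m$ is the largest number of evaluation points assigned to one snapshot interval. For grids with comparable steps, Theorem 4.5 of [7] gives

$$E\le C\Big(\sum_{i>\ell}\lambda_i+\Delta\mu^2\Big),\tag{2}$$

where the $\lambda_i$ are the eigenvalues of continuous POD. The proof of (1) in [7] splits the error into three parts, splits the middle part again, and uses parameter stability of both the exact and the reduced solution. The passage to (2) rests on convergence of the correlation operators and on the spectral perturbation argument of [8]. It is carried out for $\lambda_\ell\ne\lambda_{\ell+1}$, a non-zero eigenvalue tail and sufficiently small $\Delta\mu$.

In this note we work with a scalar function, the distance of the exact solution to a subspace. Its Lipschitz constant does not depend on the subspace, and the trapezoidal weight of a node is the length of the cell of points nearest to that node. Comparing points of a cell with the node gives (1). Comparing the node with points of its cell replaces the whole perturbation argument. We thus obtain (2) without the three restrictions just listed, under the single mesh condition $\Delta\bar\mu=O(\delta\mu)$, which is one of the two imposed in [7].

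The ingredients are known. Quasi-optimality of Galerkin solutions is due to Céa [2], and the optimality of POD goes back to Schmidt [10] and Fan [4]. We include their short proofs. The closest recent work is by Hannukainen and Toresen [6]. Their Section 3.2.1 reviews the combination of quasi-optimality, Lipschitz continuity and the nearest snapshot for the untruncated snapshot space. They also obtain faster rates for a linear model problem by polynomial approximation, under a quadrature condition. Covering and quadrature arguments for parameters outside a training set appear in [3, 9]. Weighted discrete POD is identified with continuous POD of step functions in [5], and the behaviour of POD under approximation of the data is studied in [1, 12]. Using the continuous optimal space as a competitor in the sampled problem is a standard device in principal component analysis; see, e.g., [11]. Our contribution is to combine these ideas into a short proof of (1) and (2).

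Section 2 contains the elliptic problem and Section 3 the POD spaces. The error estimates are proved in Section 4 and extended to semi-linear problems in Section 5. The example in Section 6, on which no proof depends, shows that (2) needs a mesh condition.

## 2. The linear parameter dependent problem

Let $V\subset H$ be real separable Hilbert spaces with $\|\varphi\|_H\le c_V\|\varphi\|_V$ for $\varphi\in V$. Norms and inner products without a subscript are those of $V$. Fix $f\in V'$ and an interval $\mathcal I=[\mu_a,\mu_b]$ of length $|\mathcal I|>0$. We put

$$a(\varphi,\phi;\mu)=\langle\varphi,\phi\rangle+\mu\langle\varphi,\phi\rangle_H,\qquad \eta=1+c_V^2\min\{0,\mu_a\},\qquad\gamma=1+c_V^2\max\{0,\mu_b\}.$$

*Throughout the paper we assume $\eta>0$.* This follows from the hypothesis $1+2c_V^2\min\{0,\mu_a\}>0$ of [7]. For $\mu\in\mathcal I$ we have

$$\eta\|\varphi\|^2\le a(\varphi,\varphi;\mu)\le\gamma\|\varphi\|^2,$$

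so $a(\cdot,\cdot;\mu)$ is an equivalent inner product on $V$. By the Riesz theorem, each closed subspace $W\subset V$ contains exactly one $u_W(\mu)$ with

$$a(u_W(\mu),\varphi;\mu)=\langle f,\varphi\rangle_{V',V}\quad\text{for all }\varphi\in W.\tag{3}$$

The exact solution is $u=u_V$. We write

$$d_W(\mu)=\min_{w\in W}\|u(\mu)-w\|.$$

**Lemma 2.1.** *Let $M=\gamma/\eta$ and $L=c_V^2\|f\|_{V'}/\eta^2$. For every closed subspace $W$ and all $\mu,\nu\in\mathcal I$,*

$$\|u(\mu)-u_W(\mu)\|^2\le M\,d_W(\mu)^2,\tag{4}$$

$$\|u(\mu)-u(\nu)\|\le L\,|\mu-\nu|.\tag{5}$$

**Proof.** By (3), $e=u(\mu)-u_W(\mu)$ is $a(\cdot,\cdot;\mu)$-orthogonal to $W$. Hence, for every $w\in W$,

$$\eta\|e\|^2\le a(e,e;\mu)\le a(u(\mu)-w,u(\mu)-w;\mu)\le\gamma\|u(\mu)-w\|^2,$$

which gives (4). For $z=u(\mu)-u(\nu)$, subtracting the equations at $\mu$ and $\nu$ yields

$$\eta\|z\|^2\le a(z,z;\mu)=(\nu-\mu)\langle u(\nu),z\rangle_H\le c_V^2|\mu-\nu|\,\|u(\nu)\|\,\|z\|.\tag{6}$$

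Testing the equation for $u(\nu)$ with $u(\nu)$ gives $\|u(\nu)\|\le\|f\|_{V'}/\eta$, and (5) follows. ∎

## 3. The POD discretization

### 3.1. The POD minimization problem

Let $\rho$ be a finite non-negative Borel measure on $\mathcal I$. The operator

$$\mathcal R_\rho z=\int_{\mathcal I}\langle z,u(\mu)\rangle\,u(\mu)\,\mathrm d\rho(\mu),\qquad z\in V,$$

is self-adjoint and non-negative, with finite trace $\int_{\mathcal I}\|u\|^2\,\mathrm d\rho$. By the spectral theorem, $\mathcal R_\rho=\sum_i\lambda_i^\rho\langle\cdot,\psi_i\rangle\psi_i$ with orthonormal $\psi_i$ and $\lambda_1^\rho\ge\lambda_2^\rho\ge\dots\ge0$. Fix an integer $\ell$ with $1\le\ell\le\dim V$.

**Lemma 3.1.** *We have*

$$\min_{\dim W=\ell}\ \int_{\mathcal I}d_W^2\,\mathrm d\rho=\sum_{i>\ell}\lambda_i^\rho,$$

*and the minimum is attained at $W=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$.*

**Proof.** Let $\chi_1,\dots,\chi_\ell$ be an orthonormal basis of $W$ and set $p_i=\sum_{k=1}^\ell\langle\psi_i,\chi_k\rangle^2$. Then

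$$\int_{\mathcal I}d_W^2\,\mathrm d\rho=\int_{\mathcal I}\|u\|^2\,\mathrm d\rho-\sum_{k=1}^\ell\langle\mathcal R_\rho\chi_k,\chi_k\rangle=\sum_i\lambda_i^\rho-\sum_i\lambda_i^\rho p_i.$$

Bessel's inequality gives $0\le p_i\le1$ and $\sum_ip_i\le\ell$. Therefore

$$\sum_i\lambda_i^\rho p_i\le\lambda_\ell^\rho\sum_ip_i+\sum_{i\le\ell}(\lambda_i^\rho-\lambda_\ell^\rho)\le\sum_{i\le\ell}\lambda_i^\rho,$$

with equality if $\chi_k=\psi_k$ for $1\le k\le\ell$. ∎

Any minimizer is called a *POD space of rank $\ell$* for $\rho$. The POD Galerkin scheme is (3) with such a space $W$.

### 3.2. Continuous and discrete POD spaces

For Lebesgue measure we denote the operator, its eigenvalues and a POD space by $\mathcal R$, $\lambda_i$ and $V^\ell$.

Now let $\mu_a=\mu_1<\dots<\mu_n=\mu_b$ be the snapshot grid, with largest step $\Delta\mu$ and smallest step $\delta\mu$. Cut $\mathcal I$ at the midpoints of consecutive nodes, assigning each midpoint to the piece on its right. This gives disjoint intervals $J_1,\dots,J_n$ with $\mu_j\in J_j$, which we call *cells*. Their lengths are exactly the trapezoidal weights $\alpha_j$, and

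$$\alpha_j=|J_j|\ge\frac{\delta\mu}2,\qquad|\mu-\mu_j|\le\frac{\Delta\mu}2\quad\text{for }\mu\in J_j.\tag{7}$$

For the measure with mass $\alpha_j$ at $\mu_j$ we use the notation $\mathcal R^n$, $\lambda_i^n$ and $V_n^\ell$. The two minimal values in Lemma 3.1 are

$$\tau=\sum_{i>\ell}\lambda_i=\int_{\mathcal I}d_{V^\ell}(\mu)^2\,\mathrm d\mu,\qquad\tau_n=\sum_{i>\ell}\lambda_i^n=\sum_{j=1}^n\alpha_j\,d_{V_n^\ell}(\mu_j)^2.$$

## 4. Error estimates

In this section the equation enters only through (4) and (5).

### 4.1. Errors in the snapshot measure

Integrating (4) and applying Lemma 3.1 gives the first estimate.

**Theorem 4.1.** *If $W$ is a POD space of rank $\ell$ for $\rho$, then*

$$\int_{\mathcal I}\|u-u_W\|^2\,\mathrm d\rho\le M\sum_{i>\ell}\lambda_i^\rho.$$

For Lebesgue measure this is Theorem 4.1 of [7]. For point masses with arbitrary non-negative weights it is Proposition 4.3 of [7].

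### 4.2. Errors on a second grid

Let $\mu_a=\bar\mu_1<\dots<\bar\mu_m=\mu_b$ be the evaluation grid, with largest step $\Delta\bar\mu$, cells $\bar J_k$ and trapezoidal weights $\beta_k=|\bar J_k|$. We set

$$E=\sum_{k=1}^m\beta_k\,\|u(\bar\mu_k)-u_{V_n^\ell}(\bar\mu_k)\|^2,\qquad r=\frac{\Delta\bar\mu}{\delta\mu},\qquad\varepsilon=\frac{L^2\Delta\mu^2}2.$$

By (5) and the triangle inequality, $d_W(\mu)\le d_W(\nu)+L|\mu-\nu|$ for every closed subspace $W$. Squaring gives

$$d_W(\mu)^2\le2\,d_W(\nu)^2+\varepsilon\qquad\text{whenever }|\mu-\nu|\le\Delta\mu/2.\tag{8}$$

By (7), this applies to a snapshot node and any point of its cell, in either order. We use it once in each order.

*From the evaluation points to the nodes.* The cells $\bar J_k$ with $\bar\mu_k\in J_j$ are disjoint and lie within distance $\Delta\bar\mu/2$ of the interval $J_j$. Comparing lengths, we get

$$\sum_{k:\,\bar\mu_k\in J_j}\beta_k\le\alpha_j+\Delta\bar\mu\le(1+2r)\,\alpha_j.$$

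Hence (4), followed by (8) with $\mu=\bar\mu_k$ and $\nu=\mu_j$, gives

$$\frac EM\le\sum_{j=1}^n\ \sum_{k:\,\bar\mu_k\in J_j}\beta_k\big(2\,d_{V_n^\ell}(\mu_j)^2+\varepsilon\big)\le2(1+2r)\,\tau_n+|\mathcal I|\,\varepsilon.$$

*From the nodes to the continuum.* The space $V^\ell$ is a competitor in the minimization problem whose value is $\tau_n$. Integrating (8) with $\mu=\mu_j$ over $\nu\in J_j$ therefore gives

$$\tau_n\le\sum_{j=1}^n\alpha_j\,d_{V^\ell}(\mu_j)^2\le\sum_{j=1}^n\int_{J_j}\big(2\,d_{V^\ell}(\nu)^2+\varepsilon\big)\,\mathrm d\nu=2\tau+|\mathcal I|\,\varepsilon.$$

These two computations prove the main result.

**Theorem 4.2.** *Let $\eta>0$. For every rank $\ell$ and any two grids as above, with trapezoidal weights,*

$$E\le M\big((2+4r)\,\tau_n+|\mathcal I|\,\varepsilon\big)\qquad\text{and}\qquad\tau_n\le2\tau+|\mathcal I|\,\varepsilon.\tag{9}$$

To put this in the form used in [7], assign each $\bar\mu_k$ to an interval $[\mu_j,\mu_{j+1}]$ containing it. Let $\sigma_m$ be the largest number of points assigned to one interval.

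**Corollary 4.3** (Theorems 4.4 and 4.5 of [7])**.** *In the setting of Theorem 4.2, let $C_0=M\max\{1,|\mathcal I|L^2/2\}$.*

(i) *Estimate* (1) *holds with $C=6C_0$.*

(ii) *If $\Delta\bar\mu\le q\,\delta\mu$, then estimate* (2) *holds with $C=(4+8q)C_0$.*

**Proof.** Since $m\le(n-1)\sigma_m$, we have

$$(n-1)\,\delta\mu\le|\mathcal I|\le m\,\Delta\bar\mu\le(n-1)\,\sigma_m\Delta\bar\mu.$$

Thus $\sigma_mr\ge1$, so $2+4r\le6\sigma_mr$, and (i) follows from the first inequality in (9). For (ii), insert the second inequality in (9) into the first and use $r\le q$. ∎

**Remark 4.4.** The constant $C_0$ depends only on $\mu_a$, $\mu_b$, $c_V$ and $\|f\|_{V'}$. The dependence on $\|f\|_{V'}$ is also present in [7], through the constant $C_1$ in the proof of Theorem 4.4 there. The mesh condition in (ii) is the second half of assumption (28) of [7], under which Theorem 4.5 there is derived. We use neither the first half of that assumption, nor conditions (30) and (31) of [7], nor compactness of the embedding $V\subset H$. ◇

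## 5. POD for semi-linear problems

Let $F:V\to V'$ be locally Lipschitz continuous and monotone, that is, $\langle F(\phi)-F(\varphi),\phi-\varphi\rangle_{V',V}\ge0$ for all $\phi,\varphi\in V$. We replace (3) by the problem of finding $u_W(\mu)\in W$ with

$$a(u_W(\mu),\varphi;\mu)+\langle F(u_W(\mu)),\varphi\rangle_{V',V}=\langle f,\varphi\rangle_{V',V}\quad\text{for all }\varphi\in W.\tag{10}$$

As in Theorem 5.2 of [7], we assume unique solvability for all $\mu\in\mathcal I$, both for $W=V$ and for the subspaces considered. The POD spaces are now built from the solution $u=u_V$ of (10). Put $K=\|f-F(0)\|_{V'}/\eta$.

**Theorem 5.1.** *Under these assumptions,* (4) *and* (5) *hold with $L=c_V^2K/\eta$ and a constant $M$ independent of $W$ and $\mu$. If $F$ has Lipschitz constant $\Lambda$ on the ball $\{\|\varphi\|\le K\}$, one may take $M=1+(\gamma+\Lambda)^2/\eta^2$. Theorems 4.1 and 4.2 and Corollary 4.3 hold for* (10) *with these constants.*

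**Proof.** Testing (10) with $u_W(\mu)$ and using monotonicity gives $\|u_W(\mu)\|\le K$, also for $W=V$. By monotonicity again, (6) remains true with its equality replaced by "$\le$". This proves (5).

Fix $\mu$ and omit it from the notation. Let $w$ be the $V$-orthogonal projection of $u$ onto $W$, and let $\theta=u_W-w\in W$. Monotonicity and (10) give

$$\eta\|\theta\|^2\le a(\theta,\theta)+\langle F(u_W)-F(w),\theta\rangle_{V',V}=a(u-w,\theta)+\langle F(u)-F(w),\theta\rangle_{V',V}.$$

Whenever $\|F(u)-F(w)\|_{V'}\le\Lambda d_W$, it follows that $\eta\|\theta\|\le(\gamma+\Lambda)d_W$, and so

$$\|u-u_W\|^2=d_W^2+\|\theta\|^2\le\big(1+(\gamma+\Lambda)^2/\eta^2\big)\,d_W^2.\tag{11}$$

Since $\|w\|\le\|u\|\le K$, this settles the case in which $F$ is Lipschitz on the ball of radius $K$.

In general, $u(\mathcal I)$ is compact by (5). Hence there are $R,\Lambda>0$ such that $F$ is $\Lambda$-Lipschitz on every closed ball of radius $R$ centred in $u(\mathcal I)$. If $d_W\le R$, then (11) applies. Otherwise $\|u-u_W\|\le2K\le(2K/R)\,d_W$. This proves (4), and the arguments of Sections 3 and 4 apply unchanged. ∎

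This contains Theorem 5.2 of [7] and supplies the discrete estimates announced in Remark 5.3 there.

## 6. An example concerning the mesh condition

In [7] the mesh condition is imposed in the text preceding Theorem 4.5 and is not repeated in the statement. We show that it cannot simply be omitted: for arbitrary pairs of grids, (2) fails with any constant that depends only on $\mu_a$, $\mu_b$, $c_V$ and a bound for $\|f\|_{V'}$.

**Example 6.1.** Let $\mathcal I=[0,1]$ and let $V=\mathbb R^{\ell+1}$ be Euclidean space. Set $\langle x,y\rangle_H=\sum_it_ix_iy_i$ with distinct $t_i\in(0,1]$, so that we may take $c_V=1$. Let $f=(\ell+1)^{-1/2}(1,\dots,1,s)$ with $0<s\le1$, so that $\|f\|_{V'}\le1$.

The solution of the linear problem has components $f_ig_i(\mu)$, where $g_i(\mu)=(1+t_i\mu)^{-1}$. The $g_i$ are linearly independent, so $\tau=\lambda_{\ell+1}>0$. By partial fractions,

$$G_k:=\operatorname{span}\{g_1,\dots,g_k\}=\Big\{p(\mu)\prod_{i\le k}(1+t_i\mu)^{-1}:\ p\text{ a polynomial},\ \deg p<k\Big\}.$$

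Let $\psi$ be a unit eigenvector of $\mathcal R$ for $\lambda_{\ell+1}$, and put $v=\tau^{-1/2}\langle u(\cdot),\psi\rangle$. Then $v$ is a unit vector of $G_{\ell+1}\subset L^2(0,1)$, and $\int_0^1uv\,\mathrm d\mu=\tau^{1/2}\psi$.

As $s\to0$, the matrix $\mathcal R$ tends to a matrix of rank $\ell$. Hence $\tau\to0$, $\lambda_\ell>\lambda_{\ell+1}$ for small $s$, and $\int_0^1g_iv\,\mathrm d\mu\to0$ for $i\le\ell$. Up to sign, $v$ therefore tends to the unit vector of $G_{\ell+1}$ orthogonal to $G_\ell$. As all $t_i\to0$, the formula for $G_k$ shows that this vector tends uniformly, up to sign, to the normalized Legendre polynomial of degree $\ell$ on $[0,1]$. The square of that polynomial at $0$ is $2\ell+1$. We can thus fix first the $t_i$ and then $s$ so that $v(0)^2>2\ell$ and $\lambda_\ell>\lambda_{\ell+1}$.

Now take the evaluation grid $\{0,1\}$ and let $\Delta\mu\to0$. Then $\mathcal R^n\to\mathcal R$. Since $\lambda_{\ell+1}$ is simple, the unit normal $\psi^n$ of the hyperplane $V_n^\ell$ tends to $\psi$ up to sign. Consequently,

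$$E\ge\tfrac12\langle u(0),\psi^n\rangle^2\longrightarrow\tfrac12\,v(0)^2\,\tau>\ell\,\tau.$$

Estimate (2) would force $C>\ell$, and $\ell$ is arbitrary. ◇
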